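# EXACT CONVERGENCE FACTORS FOR SYSTEMS OF VARIATIONAL INEQUALITIES WITH SEPARABLE MAPPINGS OF AFFINE OR GRADIENT TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a deterministic method can solve the system of two variational inequalities of Cho, Fang, Huang and Hwang in infinite-dimensional Hilbert spaces. The product of the coupling constants is assumed smaller than that of the strong monotonicity constants, and cost is measured in rounds of parallel evaluations. We find the optimal convergence factor exactly when each mapping is an affine or gradient mapping of its own variable plus a Lipschitz mapping of the other. We also find it for unconstrained systems that are differentiable at the solution. For gradient mappings with nonseparable coupling, we determine its logarithm within a factor of 1.09.

*2020 Mathematics Subject Classification:* 49J40, 65K15, 68Q25.

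*Key words and phrases:* system of variational inequalities, lower bound, optimal convergence factor, resolvent operator, Nash equilibrium.

## 1. Introduction

Systems of variational inequalities describe equilibria of interacting agents. Cho, Fang, Huang and Hwang [4] studied a system of two inequalities in which each mapping is strongly monotone in its own variable only, and proved linear convergence of a Mann iteration. The weakly coupled games of Zindari et al. [16] rest on hypotheses of the same kind.

For a single problem, some optimal convergence factors are known exactly. For linear equations they come from conformal mapping [1], [7]. For minimizing an $r$-strongly convex function with $s$-Lipschitz gradient, the triple momentum method [14] has the factor $1-\sqrt{r/s}$. Drori and Taylor [5] proved this optimal, and Upadhyaya et al. [13] attained it with an additional nonsmooth term.

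For coupled problems, upper bounds follow from general methods such as [3] and [8], and lower bounds for saddle problems are given in [10], [12] and [15]. These bounds match at best up to constant factors in the number of iterations, so they do not identify a convergence factor. We know of no earlier exact result for the system in [4].

Let $H_1,H_2$ be real Hilbert spaces, and let $\varphi$ and $\phi$ be proper convex lower semicontinuous functionals on $H_1$ and $H_2$. Given $F:H_1\times H_2\to H_1$ and $G:H_1\times H_2\to H_2$, we seek $(a,b)$ with

$$
\begin{cases}
\langle F(a,b),x-a\rangle+\varphi(x)-\varphi(a)\ge0, & x\in H_1,\\
\langle G(a,b),y-b\rangle+\phi(y)-\phi(b)\ge0, & y\in H_2.
\end{cases}\tag{1.1}
$$

As in [4], we assume that, for all $x$ and $y$:

- $F(\cdot,y)$ is $r_1$-strongly monotone and $s_1$-Lipschitz, and $F(x,\cdot)$ is $\tau$-Lipschitz;
- $G(x,\cdot)$ is $r_2$-strongly monotone and $s_2$-Lipschitz, and $G(\cdot,y)$ is $\xi$-Lipschitz.

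We always suppose that

$$
0<r_i<s_i,\qquad 0<\tau\xi<r_1r_2. \tag{1.2}
$$

The step size condition of [4] implies $\tau\xi<r_1r_2$. Without this inequality, even a scalar affine system may have no solution.

Our aim is to find how far the rate in [4] can be improved by any deterministic method. Suppose that the spaces are infinite-dimensional and

$$F(x,y)=A_1(x)+B_1(y),\qquad G(x,y)=A_2(y)+B_2(x),$$

where each $A_i$ is affine or is a gradient. The couplings $B_i$ may be nonlinear. We prove that the optimal factor per round of evaluations is the root $\lambda_*$ of

$$
\lambda^2d_1(\lambda)d_2(\lambda)=\tau\xi,\qquad d_1(\lambda),d_2(\lambda)>0, \tag{1.3}
$$

for the explicit functions $d_i$ of Definition 2.3. When both $A_i$ are gradients, (1.1) is a Nash equilibrium problem, and $\eta=1-\lambda_*$ is the smallest positive root of

$$
(r_1-s_1\eta^2)(r_2-s_2\eta^2)=\tau\xi(1+\eta)^2 .
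$$

Two further results dispense with the additive form. The factor of the affine case is optimal for all systems with $\varphi=\phi=0$ that are differentiable at the solution. For arbitrary Nash problems satisfying our hypotheses, the optimal factor lies between the $\lambda_*$ of the gradient case and $\lambda_*^{1/1.09}$.

Section 2 contains definitions and lemmas. Section 3 proves the lower bound, and Section 4 gives the algorithms and their convergence.

## 2. Preliminaries

We write $J_\varphi^\rho=(I+\rho\partial\varphi)^{-1}$. The letter $C$ denotes constants depending only on $r_1,s_1,r_2,s_2,\tau,\xi$. Hilbert spaces are complexified when Fourier series are used.

**DEFINITION 2.1.** The mapping $F$ is of *affine type* if every $F(\cdot,y)$ is affine, and of *gradient type* if every $F(\cdot,y)$ is the gradient of a function. It is *separable* if $F(x,y)-F(x,y')$ never depends on $x$. The same terms apply to $G$ with the variables exchanged.

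A mapping of affine type is separable, because $F(\cdot,y)-F(\cdot,y')$ is affine and bounded.

**DEFINITION 2.2.** A *method* is a deterministic procedure that knows the six constants, $\varphi$, $\phi$ and a starting point $(a_0,b_0)$. In round $n\ge1$ it chooses finitely many points, receives the values of $F$ and $G$ there, and outputs $(a_n,b_n)$. Its choices may depend arbitrarily on the values already received. Put

$$E_n=\|a_n-a\|+\|b_n-b\|.$$

The *optimal factor* of a class of systems is the infimum, over methods, of the supremum of $\limsup_nE_n^{1/n}$ over the class.

One step of the iteration in [4] takes one round.

**DEFINITION 2.3.** For $0<r<s$, let $\gamma=2-\pi^{-1}\arccos(r/s)$ and

$$
\psi(w)=r-\sqrt{s^2-r^2}\,\tan\Big(\gamma\arctan\Big(\frac{1-w}{1+w}\tan\frac{\pi}{2\gamma}\Big)\Big),\qquad |w|<1,
$$

where $\arctan$ takes values in the strip $0<\operatorname{Re}z<\pi/2$. For $0<\lambda<1$, put

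$$
c(\lambda)=\frac{(s-r)(1-\lambda)^2}{\lambda(2-\lambda)},\qquad
d(\lambda)=\begin{cases}\psi(\lambda)&\text{for the affine type},\\ r-c(\lambda)&\text{for the gradient type}.\end{cases}
$$

Once types are fixed for $F$ and $G$, let $d_1,d_2$ be the corresponding functions with constants $(r_1,s_1)$ and $(r_2,s_2)$.

In both cases $d$ increases continuously from $-\infty$ to $r$. Hence (1.3) has exactly one solution $\lambda_*\in(0,1)$.

**LEMMA 2.1.** *Problem (1.1) has a unique solution. For all sufficiently small $\rho>0$, depending only on the six constants, the iterates of*

$$(x,y)\mapsto\big(J_\varphi^\rho[x-\rho F(x,y)],\ J_\phi^\rho[y-\rho G(x,y)]\big)$$

*converge to it.*

*Proof.* Choose $\tau/r_2<t<r_1/\xi$. By the estimates [4, (3.9)], this map is Lipschitz for the norm $\|x\|+t\|y\|$ with constant

$$
\max\Big\{\sqrt{1-2\rho r_1+\rho^2s_1^2}+\rho t\xi,\ \sqrt{1-2\rho r_2+\rho^2s_2^2}+\rho\tau/t\Big\}.
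$$

This is less than $1$ for small $\rho$. The fixed points of the map are the solutions of (1.1). □

**LEMMA 2.2.** *The function $\psi$ maps the unit disc conformally onto the exterior of $\Sigma=\{z:\operatorname{Re}z\ge r,\ |z|\le s\}$, with a simple pole at $0$. Moreover,*

$$
\operatorname{Re}\frac{z-\psi(w)}{w\psi'(w)}\ge0,\qquad z\in\Sigma,\ |w|<1. \tag{2.1}
$$

*Proof.* Let $\vartheta=\arccos(r/s)$. The argument of the outer tangent maps the disc conformally onto the strip $0<\operatorname{Re}z<\pi-\vartheta/2$ and sends $0$ to $\pi/2$. The tangent is injective on this strip. It sends the boundary lines to the segment joining $\pm i$ and the circular arc joining $\pm i$ through $-\tan(\vartheta/2)$. Since $r+\sqrt{s^2-r^2}\tan(\vartheta/2)=s$, the first assertion follows.

Let $z$ be interior to the convex set $\Sigma$. Then $f=1/(\psi-z)$ is univalent, vanishes at $0$, and has an image starlike about $0$. Such functions satisfy $\operatorname{Re}(wf'/f)>0$ [6, Theorem 2.10]. This gives (2.1) for interior points, and continuity gives the rest. □

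**LEMMA 2.3.** ([2, Theorem 18.15]) *Let $\nabla f$ be $r$-strongly monotone and $s$-Lipschitz. Put $h=f-\frac r2\|\cdot\|^2$ and $L=s-r$. Then, for all $x,x'$,*

$$
h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\frac1{2L}\|\nabla h(x')-\nabla h(x)\|^2 .
$$

**LEMMA 2.4.** *Let $P,Q>0$ with $PQ\le1$. If*

$$
\sum_{n=1}^N\alpha_n^2\le P\sum_{n=1}^{N-1}\beta_n^2+D,\qquad
\sum_{n=1}^N\beta_n^2\le Q\sum_{n=1}^{N-1}\alpha_n^2+D,
$$

*then $\alpha_N^2+P\beta_N^2\le(1+P)D$.*

*Proof.* Add $P$ times the second inequality to the first. □

## 3. The lower bound theorem

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $S$ be the shift $Se_j=e_{j+1}$. Put $V_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}$ and $V_0=\{0\}$.

We first construct mappings that reveal one coordinate at a time and act as a scalar on a geometric sequence. The gradient example adapts the construction of Drori and Taylor [5], with a box in place of their simplex.

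**LEMMA 3.1.** *Let $0<\lambda<1$ and $g=(\lambda^j)_{j\ge0}$. For each of the two types there is an $r$-strongly monotone, $s$-Lipschitz mapping $\mathcal A:\ell^2\to\ell^2$, respectively affine or a gradient, such that*

$$
\mathcal A(g)=d(\lambda)g,\qquad \mathcal A(V_k)\subset V_{k+1}\quad(k\ge0).
$$

*Proof. Affine type.* Write $\psi(w)=\sum_{j\ge-1}\psi_jw^j$; the coefficients are real. Define

$$(Tx)_i=\sum_{j\ge-1}\psi_jx_{i+j},\qquad x_{-1}=0.$$

This is a compression of a convolution operator on $\ell^2(\mathbb Z)$ whose symbol takes its values in $\partial\Sigma$. Hence $\langle Tx,x\rangle\ge r\|x\|^2$ and $\|T\|\le s$. Also $TV_k\subset V_{k+1}$ and $Tg=\psi(\lambda)g-\psi_{-1}\lambda^{-1}e_0$. Take $\mathcal A(x)=Tx+\psi_{-1}\lambda^{-1}e_0$.

*Gradient type.* Put $L=s-r$, $c=c(\lambda)$ and $m=L(1-\lambda)/(2-\lambda)$. Then

$$
m(1-\lambda)=c\lambda,\qquad L-m=(L+c)\lambda. \tag{3.1}
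$$

Let $P_\Omega$ be the projection onto the compact convex set

$$\Omega=\{St-t:\ 0\le t_j\le m\lambda^j\text{ for all }j\},$$

and define

$$
\mathcal A(x)=rx-cg+P_\Omega\big(L(x-g)\big).
$$

The projection is nonexpansive and is the gradient of the convex function $\frac12\|z\|^2-\frac12\operatorname{dist}(z,\Omega)^2$. So $\mathcal A$ is a gradient with the required constants. Since $0\in\Omega$, we have $\mathcal A(g)=(r-c)g$.

Let $x\in V_k$. Set $t_j=m\lambda^j$ for $j\ge k$, and choose admissible $t_0,\dots,t_{k-1}$ to minimize the norm of $z=L(x-g)-(St-t)$. With $t_{-1}=0$, (3.1) gives

$$
z_j=-(L+c)\lambda^j\quad(j>k),\qquad z_k=-(L-m)\lambda^k-t_{k-1}\le z_{k+1}.
$$

Thus $z_{j+1}\ge z_j$ for all $j\ge k$. For every admissible $t'$,

$$
\langle z,(S-I)(t'-t)\rangle=\sum_{j\ge0}(z_{j+1}-z_j)(t_j'-t_j)\le0 .
$$

Indeed, the terms with $j<k$ have a nonpositive sum by minimality, and $t'_j\le t_j$ for $j\ge k$. Therefore $P_\Omega(L(x-g))=St-t$. For $j>k$ its $j$th coordinate is $c\lambda^j$, and so $\mathcal A(x)\in V_{k+1}$. □

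**THEOREM 3.1.** *Let $H_1,H_2$ be infinite-dimensional, assume (1.2), and fix a type for each of $F$ and $G$. For every method and every starting point there is a system (1.1), with separable mappings of these types and $\varphi=\phi=0$, such that $E_0>0$ and*

$$
E_n\ge\lambda_*^{\,n}E_0\qquad\text{for all }n\ge0.
$$

*If both types are affine, then $F$ and $G$ are jointly affine.*

*Proof.* By translation, assume $(a_0,b_0)=0$. Let $\lambda=\lambda_*$, $d_i=d_i(\lambda)$ and $\theta=\lambda d_1/\tau$, so that $\lambda\theta d_2=\xi$. Take $\mathcal A_1,\mathcal A_2$ from Lemma 3.1. For linear isometries $U_i:\ell^2\to H_i$, define

$$
\begin{aligned}
F(x,y)&=r_1(x-U_1U_1^*x)+U_1\big[\mathcal A_1(U_1^*x)-\tau SU_2^*y-d_1e_0\big],\\
G(x,y)&=r_2(y-U_2U_2^*y)+U_2\big[\theta\mathcal A_2(U_2^*y/\theta)-\xi SU_1^*x-\theta d_2e_0\big].
\end{aligned}\tag{3.2}
$$

These mappings are separable and have the prescribed types and constants. Since $g=e_0+\lambda Sg$, the solution is $(a,b)=(U_1g,\theta U_2g)$.

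We choose the isometries by the resisting oracle argument of [11]. The values returned before round $n$ determine the points of round $n$ and the outputs of index less than $n$. At this moment, choose a unit vector $U_ie_{n-1}$ orthogonal to $U_ie_0,\dots,U_ie_{n-2}$ and to the $H_i$-components of all points and outputs determined so far. There are only finitely many such conditions.

All later vectors obey these conditions too. So every point $(x,y)$ of round $n$ satisfies $U_1^*x,U_2^*y\in V_{n-1}$, and the brackets in (3.2) lie in $V_n$. The values of $F$ and $G$ at $(x,y)$ therefore depend only on vectors already chosen, and we return them.

This recursion defines one system consistent with all rounds. For it, $U_1^*a_n,U_2^*b_n\in V_n$. Hence

$$E_n\ge(1+\theta)\operatorname{dist}(g,V_n)=(1+\theta)\lambda^n\|g\|=\lambda^nE_0 .\qquad\square$$

## 4. Iterative algorithms and convergence theorems

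The idea is to replace the unavailable value $A(a_n)$ by a prediction $u_n$ that retains as much strong monotonicity as possible in a weighted sum.

Sequences $(a_n)$ and $(b_n)$ are extended by $a_n=a_0$ and $b_n=b_0$ for $n<0$. Sums over $n\le N$ include all negative integers. The property we need is

$$
\sum_{n\le N}\lambda^{-2n}\langle u_n-A(a),a_n-a\rangle\ \ge\ d\sum_{n\le N}\lambda^{-2n}\|a_n-a\|^2 . \tag{4.1}
$$

In the next two lemmas, $A$ is an $r$-strongly monotone, $s$-Lipschitz mapping of a Hilbert space and $0<\lambda<1$. The sequence $(a_n)_{n\ge0}$, the point $a$ and the integer $N\ge0$ are arbitrary.

**LEMMA 4.1.** *Let $A$ be affine and $d=\psi(\lambda)$. Expand*

$$
M(w)=\frac{\lambda\psi'(\lambda)}{w\psi'(w)}=\sum_{j\ge1}m_jw^j,\qquad d-M(w)\psi(w)=\sum_{j\ge0}l_jw^j .
$$

*Then (4.1) holds for*

$$
u_n=\sum_{j\ge1}\lambda^jm_jA(a_{n-j})+\sum_{j\ge0}\lambda^jl_ja_{n-j}. \tag{4.2}
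$$

*Proof.* By Lemma 2.2 both functions are analytic in the disc, and $M(0)=0$. Evaluation at $\lambda$ gives

$$
\sum_j\lambda^jm_j=1,\qquad\sum_j\lambda^jl_j=0. \tag{4.3}
$$

Let $T$ be the linear part of $A$, and put

$$\Pi(w)=M(w)(T-\psi(w)I)=\sum_{j\ge0}\Pi_jw^j.$$

For each complex unit vector $v$ we have $\langle Tv,v\rangle\in\Sigma$. Since $\psi'(\lambda)>0$, (2.1) gives $\operatorname{Re}\langle\Pi(w)v,v\rangle\ge0$. Apply Parseval's identity with the multiplier $\Pi(\varrho e^{it})$ and let $\varrho\uparrow1$. We obtain

$$\sum_n\sum_{j\ge0}\langle\Pi_jv_{n-j},v_n\rangle\ge0$$

for every finitely supported sequence $(v_n)$ in the real space.

By truncation, this also holds for $v_n=\lambda^{-n}(a_n-a)$ when $n\le N$ and $v_n=0$ when $n>N$. The double series converges absolutely because $\sum_j\lambda^j\|\Pi_j\|<\infty$. For $n\le N$, (4.3) gives

$$\sum_j\Pi_jv_{n-j}=\lambda^{-n}\big(u_n-A(a)-d(a_n-a)\big),$$

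and (4.1) follows. □

For gradients we use a parameter $\sigma\in[0,1]$. Put $L=s-r$ and

$$
q_\pm=2+\lambda(1-\lambda)(1\pm\sigma),\qquad
\omega_\pm=\frac{\lambda^2(1\pm\sigma)}{q_\pm},\qquad
\Lambda=\frac{L(1-\lambda^2)}{\lambda q_+q_-},
$$

$$
K(w)=\sum_{j=0}^2k_jw^j=\Lambda\big[2+\lambda(1+\sigma^2)-2(1+\lambda)w+\lambda(1-\sigma^2)w^2\big],
$$

$$
c_\sigma(\lambda)=K(\lambda)=\Lambda(1-\lambda^2)(2-\lambda+\lambda\sigma^2). \tag{4.4}
$$

For $\sigma=0$ we have $q_\pm=(2-\lambda)(1+\lambda)$, so $c_0=c$. This case of the next lemma is modelled on the triple momentum method [13], [14], combined with extrapolation of operator values as in [8].

**LEMMA 4.2.** *Let $A$ be a gradient and $d=r-c_\sigma(\lambda)$. Put $x_n=a_0$ for $n\le0$, and*

$$
\begin{aligned}
x_n&=\lambda^2x_{n-1}+(1-\lambda^2)\big(a_{n-1}+\omega_+(a_{n-1}-a_{n-2})\big),\\
p_n&=A(x_n)-rx_n,\\
u_n&=da_n+p_n+\omega_-(p_n-p_{n-1})+\sum_{j=0}^2\lambda^jk_ja_{n-j}.
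\end{aligned}\tag{4.5}
$$

*Then (4.1) holds.*

*Proof.* Let $h$ be as in Lemma 2.3, so that $p_n=\nabla h(x_n)$. The constant sequence $a_n=a$ produces $x_n=a$ and $u_n=A(a)$. After translating and subtracting an affine function from $h$, we may therefore assume $a=0$, $h(0)=0$ and $\nabla h(0)=0$. With $v_n=u_n-da_n$, we must show that

$$\sum_{n\le N}\lambda^{-2n}\langle v_n,a_n\rangle\ge0.$$

*Step 1: an inequality for the gradients.* Lemma 2.3 with $x=0$ gives $W_n:=h(x_n)-\|p_n\|^2/(2L)\ge0$. Apply it also with $x=x_n$, first for $x'=x_{n-1}$ with weight $\lambda^2$ and then for $x'=0$ with weight $1-\lambda^2$. Adding the two inequalities yields

$$
\Big\langle p_n,\ x_n-\lambda^2x_{n-1}-\frac{p_n-\lambda^2p_{n-1}}L\Big\rangle\ge W_n-\lambda^2W_{n-1}. \tag{4.6}
$$

This is the weighted off-by-one inequality of [9]. Multiplied by $\lambda^{-2n}$ and summed over $n\le N$, its right side gives $\lambda^{-2N}W_N\ge0$.

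*Step 2: an inequality on the unit circle.* For $w=e^{it}$, put $\Theta=1-\lambda\cos t$ and

$$
M_\pm=1+\omega_\pm\Big(1-\frac w\lambda\Big)=\frac{2+\lambda(1\pm\sigma)(1-w)}{q_\pm},
$$

$$
X=\frac{1-\lambda^2}{\lambda}\,wM_+,\qquad \mu=\frac{\lambda q_+}{(1-\lambda^2)q_-}.
$$

Using $1-\bar w=-\bar w(1-w)$, we find

$$
Y:=\overline{M_-}-\mu X=\frac{2(1-w)(\Theta-i\lambda\sigma\sin t)}{q_-}.
$$

Since $\lambda|1-w|^2\le2\Theta$,

$$
\begin{aligned}
\frac{L|Y|^2}{4\mu\Theta}
&=\Lambda|1-w|^2\Big(\Theta+\frac{\lambda^2\sigma^2\sin^2t}{\Theta}\Big)\\
&\le\Lambda\big(2(1-\cos t)\Theta+2\lambda\sigma^2\sin^2t\big)=\operatorname{Re}K(w).
\end{aligned}\tag{4.7}
$$

In particular $\operatorname{Re}K\ge0$ on the closed disc, so $1+K$ has no zero there.

*Step 3: summation.* For $n>N$, redefine $p_n=0$. Keep the formula for $v_n$ given by the last line of (4.5), and redefine $a_n$ recursively by $v_n=-a_n$. For $n>N+1$, the sequence $\lambda^{-n}a_n$ then satisfies the homogeneous recurrence with polynomial $1+K$, so it decays geometrically. Thus

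$$\hat a=\sum_{n\in\mathbb Z}\lambda^{-n}a_nw^n,\qquad \hat p=\sum_{n\in\mathbb Z}\lambda^{-n}p_nw^n$$

converge absolutely on the circle. Write $\int$ for the mean over the circle. Step 1 and Parseval's identity give

$$
\int\Big(\operatorname{Re}\langle\hat p,X\hat a\rangle-\frac\Theta L\|\hat p\|^2\Big)\ge0 .
$$

Consequently,

$$
\begin{aligned}
\sum_{n\in\mathbb Z}\lambda^{-2n}\langle v_n,a_n\rangle
&=\int\operatorname{Re}\langle M_-\hat p+K\hat a,\hat a\rangle\\
&\ge\int\Big(\frac{\mu\Theta}L\|\hat p\|^2+\operatorname{Re}\langle\hat p,Y\hat a\rangle+\operatorname{Re}K\,\|\hat a\|^2\Big)\ge0,
\end{aligned}
$$

because the last integrand is nonnegative by (4.7). The terms with $n>N$ on the left are nonpositive, so the sum over $n\le N$ is nonnegative. □

In both lemmas $u_n=A(a_0)$ for $n\le0$. If $d>0$, we can write $u_n=a_n/\rho+u_n^\circ$, where $u_n^\circ$ depends only on earlier iterates and $\rho>0$. Explicitly, $1/\rho=d+\lambda\psi'(\lambda)$ in (4.2), and $1/\rho=d+k_0$ in (4.5). By (4.3), the sums in (4.2) reduce to finite ones.

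**ALGORITHM 4.1.** Let $F$ and $G$ be separable, and put

$$
\begin{aligned}
A_1(x)&=F(x,b_0), & B_1(y)&=F(a_0,y)-F(a_0,b_0),\\
A_2(y)&=G(a_0,y), & B_2(x)&=G(x,b_0)-G(a_0,b_0).
\end{aligned}
$$

Take $\lambda=\lambda_*$ and $\sigma=0$. Using the lemma for the relevant type, form the predictions $u_{1,n}=a_n/\rho_1+u_{1,n}^\circ$ for $A_1$ and $u_{2,n}=b_n/\rho_2+u_{2,n}^\circ$ for $A_2$. For $n\ge1$, set

$$
\begin{cases}
a_n=J_\varphi^{\rho_1}\big[-\rho_1\big(u_{1,n}^\circ+B_1(b_{n-1})\big)\big],\\[2pt]
b_n=J_\phi^{\rho_2}\big[-\rho_2\big(u_{2,n}^\circ+B_2(a_{n-1})\big)\big].
\end{cases}
$$

Each step takes one round, with two evaluations of each mapping and one of each resolvent.

**THEOREM 4.1.** *Assume (1.2). Let $F$ and $G$ be separable, each of affine or gradient type, and let $\varphi,\phi$ be any proper convex lower semicontinuous functionals. Then Algorithm 4.1 satisfies*

$$E_n\le C\lambda_*^{\,n}E_0\qquad(n\ge0).$$

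*In infinite-dimensional spaces, for each choice of the two types, the optimal factor of this class is exactly $\lambda_*$.*

*Proof.* We have

$$-u_{1,n}-B_1(b_{n-1})\in\partial\varphi(a_n),\qquad -A_1(a)-B_1(b)\in\partial\varphi(a).$$

Monotonicity of $\partial\varphi$ gives, for $n\ge1$,

$$
\langle u_{1,n}-A_1(a),a_n-a\rangle\le\tau\|b_{n-1}-b\|\,\|a_n-a\| .
$$

Put $\alpha_n=\lambda^{-n}\|a_n-a\|$, $\beta_n=\lambda^{-n}\|b_n-b\|$ and $d_i=d_i(\lambda)$. The terms with $n\le0$ in (4.1) contribute at most $CE_0^2$. Hence

$$
d_1\sum_{n=1}^N\alpha_n^2\le\frac\tau\lambda\sum_{n=1}^N\alpha_n\beta_{n-1}+CE_0^2 .
$$

By Young's inequality,

$$
\sum_{n=1}^N\alpha_n^2\le\Big(\frac{\tau}{\lambda d_1}\Big)^2\sum_{n=1}^{N-1}\beta_n^2+CE_0^2 .
$$

The same argument gives the symmetric inequality, with coefficient $(\xi/(\lambda d_2))^2$. By (1.3) the two coefficients have product $1$. Lemma 2.4 now gives $\alpha_N+\beta_N\le CE_0$, and Theorem 3.1 gives optimality. □

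Restarting this algorithm extends the result to differentiable mappings, which need be neither separable nor of either type.

**THEOREM 4.2.** *Let $H_1,H_2$ be infinite-dimensional and assume (1.2). Consider all systems with $\varphi=\phi=0$ for which $(F,G)$ is Fréchet differentiable at the solution. The optimal factor of this class is the number $\lambda_*$ for two affine types.*

*Proof.* The jointly affine system of Theorem 3.1 gives the lower bound.

For the upper bound, write $\Phi=(F,G)$, $z^*=(a,b)$ and $\|(x,y)\|=\|x\|+\|y\|$. With $t$ as in the proof of Lemma 2.1,

$$\|F(x,y)\|+t\|G(x,y)\|\ge(r_1-t\xi)\|x-a\|+(tr_2-\tau)\|y-b\|.$$

Thus $\|\Phi(z)\|$ and $\|z-z^*\|$ agree up to a factor $C$.

Fix $m$ and run $m$ steps of Algorithm 4.1, for affine types, from a point $z$. The linearization of $\Phi$ at $z^*$ has the same solution and the same six constants. On it, Theorem 4.1 bounds the final error by $C\lambda_*^m\|z-z^*\|$, and all evaluation points lie within $C\|z-z^*\|$ of $z^*$.

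The iterates are fixed linear combinations of the components of $z$ and the values received. By induction over the $m$ steps, the runs on $\Phi$ and on its linearization differ by $o(\|z-z^*\|)$ as $z\to z^*$. So for $z$ near $z^*$, the error on $\Phi$ is at most $2C\lambda_*^m\|z-z^*\|$.

Run the iteration of Lemma 2.1 in parallel, without interruption. After every $m$ steps, spend one round comparing $\|\Phi\|$ at the two current points. Restart Algorithm 4.1 from the better one, and output that point until the next restart.

The restart points converge to $z^*$ by Lemma 2.1. Eventually each cycle therefore multiplies the error by at most $C\lambda_*^m$, with $C$ independent of $m$. The factor of this method is at most $(C\lambda_*^m)^{1/(m+1)}$, which tends to $\lambda_*$ as $m\to\infty$. □

We finally consider Nash problems with nonseparable coupling.

**ALGORITHM 4.2.** Let $\lambda_*$ correspond to two gradient types. Take $\lambda=\lambda_*^{1/1.09}$ and $\sigma=2/5$, and put

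$$\omega=\omega_-,\qquad \nu^2=1+\omega^2(\lambda^{-2}-1).$$

With the constants $(r_1,s_1)$, let $\delta_1=r_1-c_\sigma(\lambda)$ and $\chi_1=\delta_1\omega(1+\omega)/\nu^2$. Define $u_n'$ by (4.5), with $d=\delta_1$ and with $F(x_n,b_{n-1})-r_1x_n$ in place of $p_n$. For $n\ge1$, obtain $a_n$ by one resolvent step from

$$
0\in u_n'+\chi_1(a_n-a_{n-1})+\partial\varphi(a_n). \tag{4.8}
$$

Define $\delta_2$, $\chi_2$ and $b_n$ symmetrically. Each step takes one round, with one evaluation of each mapping.

**THEOREM 4.3.** *Assume (1.2). Let $F$ and $G$ be of gradient type, not necessarily separable, and let $\varphi,\phi$ be any proper convex lower semicontinuous functionals. Then Algorithm 4.2 is well defined and*

$$E_n\le C\lambda_*^{\,n/1.09}E_0\qquad(n\ge0).$$

*In infinite-dimensional spaces, the optimal factor of this class lies in $[\lambda_*,\lambda_*^{1/1.09}]$.*

*Proof.* We first show that

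$$
\delta_i\ge d_i(\lambda_*)>0,\qquad \lambda/\nu\ge\lambda_* . \tag{4.9}
$$

Let $\eta=1-\lambda$ and $q=2+\lambda\eta$. Then $q_+q_-=q^2-\lambda^2\eta^2\sigma^2\ge q^2(1-\eta\sigma^2/4)$, and (4.4) gives

$$
\frac{c_\sigma(\lambda)}{c(\lambda)}\le\frac{1+\lambda\sigma^2}{1-\eta\sigma^2/4}\le1+\sigma^2=1.16 .
$$

Regard $c=L\eta^2/(1-\eta^2)$ as a function of $\zeta=-\log(1-\eta)$. Since $\zeta\ge2\eta/(2-\eta)$ for all $\eta\in(0,1)$,

$$
\frac{d\log c}{d\log\zeta}=\frac{2\zeta}{\eta(1+\eta)}\ge\frac4{(2-\eta)(1+\eta)}\ge\frac{16}9 .
$$

By Bernoulli's inequality, $c(\lambda_*)\ge1.09^{16/9}c(\lambda)\ge1.16\,c(\lambda)$. This proves the first part of (4.9). In particular, the coefficient of $a_n$ in (4.8) is positive, so the algorithm is well defined.

Next, $\omega/\lambda\le(1-\sigma)/2=0.3$. Hence $\nu^2\le1+0.18\eta\le\lambda^{-0.18}$, which proves the second part of (4.9).

Now let $u_n$ be given by Lemma 4.2 for $A=F(\cdot,b)$ and the computed sequence $(a_n)$. Then $u_n'=u_n+(1+\omega)\varepsilon_n-\omega\varepsilon_{n-1}$, where

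$$\varepsilon_n=F(x_n,b_{n-1})-F(x_n,b),\qquad\|\varepsilon_n\|\le\tau\|b_{n-1}-b\|.$$

For $n\le N$ put $\tilde a_n=\lambda^{-n}(a_n-a)$ and $\tilde\varepsilon_n=\lambda^{-n}\varepsilon_n$. Set $\tilde a_{N+1}=0$ and

$$y_n=(1+\omega)\tilde a_n-\frac\omega\lambda\,\tilde a_{n+1}.$$

Apply the monotonicity of $\partial\varphi$ to (4.8), use (4.1), and shift the index in the terms containing $\varepsilon_{n-1}$. The indices $n\le0$ contribute at most $CE_0^2$, so

$$
\sum_{n\le N}\Big((\delta_1+\chi_1)\|\tilde a_n\|^2-\frac{\chi_1}\lambda\langle\tilde a_{n-1},\tilde a_n\rangle+\langle\tilde\varepsilon_n,y_n\rangle\Big)\le CE_0^2 .
$$

Expanding $\|y_n\|^2$ and using $(1+\omega)^2+\omega^2/\lambda^2=\nu^2+2\omega(1+\omega)$, we see that the left side equals

$$
\sum_{n\le N}\Big(\frac{\delta_1}2\|\tilde a_n\|^2+\frac{\delta_1}{2\nu^2}\|y_n\|^2+\langle\tilde\varepsilon_n,y_n\rangle\Big).
$$

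The last two terms in the parentheses have sum at least $-\nu^2\|\tilde\varepsilon_n\|^2/(2\delta_1)$. With $\alpha_n,\beta_n$ defined as in the proof of Theorem 4.1, it follows that

$$
\sum_{n=1}^N\alpha_n^2\le\Big(\frac{\nu\tau}{\lambda\delta_1}\Big)^2\sum_{n=1}^{N-1}\beta_n^2+CE_0^2 .
$$

The symmetric inequality also holds. By (4.9) and (1.3), the two coefficients have product at most $1$. Lemma 2.4 gives the error bound, and Theorem 3.1 gives the lower bound. □

**REMARK 4.1.** Let $r_i=r$, $s_i=s$ and $\xi=\tau$. Minimizing over the step sizes, the best factor guaranteed by [4, (4.6)] is $\cos(\arcsin(r/s)-\arcsin(\tau/s))$. For $r=1$, $s=100$ and $\tau=0.99$, the asymptotic numbers of rounds needed to divide the error by $e$ are approximately as follows.

| Setting | Rounds |
|---|---|
| Guarantee of [4] | $2.0\times10^8$ |
| Optimum for affine types, or in Theorem 4.2 | $1.3\times10^4$ |
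| Optimum for separable gradient types | $160.6$ |
| Optimum for all gradient types | between $160$ and $176$ |

**REMARK 4.2.** Theorem 3.1 is a lower bound for the whole class of [4]. For that whole class, without any assumption of type or differentiability, we have not proved a matching upper bound. We also do not know whether the interval in Theorem 4.3 can be reduced to its left endpoint. Randomized methods are not covered by Theorem 3.1.
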